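# Near-Enumeration Lower Bounds for Second-Order Cone Convex Hull Models of a Pumped Storage Unit with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study exact convex hull models, built from linear and second-order cone constraints, for one pumped storage unit with strictly convex quadratic turbining and pumping costs. Suppose that the minimum run times allow $N$ commitments over $T$ periods, each with at most $K$ switches. Enumeration gives a model with $O(TN)$ constraints. We prove that, for a suitable reservoir capacity and ramp limits above the minimum output, every model needs at least $N/(5\cdot4^KT^4)$ constraints. The optimal size is therefore $N^{1+o(1)}$ when both $K$ and a common minimum run time grow. In contrast, without binding ramp limits the scheduling problem can be solved in $\sqrt N\,T^{O(1)}$ operations. The lower bound also covers cost-independent linear models that are exact for all convex piecewise-linear costs. One fixed unit already requires models of size $2^{\Omega(T)}$.**

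***Index Terms*—Single-Unit Commitment, Convex Hull, Pumped Storage Units, Second-Order Cone, Extension Complexity**

## I. Introduction

Single-unit commitment (1UC) is the subproblem behind decomposition algorithms and convex hull pricing. Both benefit from a small, exact description of the convex hull of a unit's schedules and costs.

For thermal units, such descriptions come from dynamic programming (DP) over on-intervals [1], [2]. Ref. [3] handled nonlinear convex costs by perspective functions. With quadratic costs, this gives a second-order cone (SOC) model of size $O(T^3)$.

Qu et al. [4] applied the interval approach to 1UC with a pumped storage unit (PSU-1UC). They proposed a DP for general convex costs and a linear program (LP) of size $O(T^3)$, stated to be exact for any linear or convex piecewise-linear objective. Yang, Pan and Hesamzadeh [5] observed that the interval costs in [4] are not conditioned on the reservoir states. They obtained an exact LP by enumerating all mode sequences, and a smaller approximate LP by discretization.

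Lower bounds on model size usually rest on covering arguments [6] for the unique disjointness pattern [7], [8], which Ref. [9] extended to small cones. They give $2^{\Omega(\sqrt n)}$ for knapsack polytopes with $n$ items [10]. Exponential bounds for other 0/1 problems, including semidefinite models, appeared recently [11], [12].

However, these results do not say where the PSU lies between $T^3$ and enumeration. The reservoir is a single state variable, so one might hope at least to split the horizon and reach about $\sqrt N$. This paper rules that out. The contributions are as follows.

i) For quadratic costs in both modes, we prove that enumeration is optimal among SOC models up to a factor $O(4^KT^5)$, for a worst-case reservoir capacity.

ii) We extend the bound to every LP that treats arbitrary convex piecewise-linear costs by inserting them into a fixed constraint system, as in [4] and [5].

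The proof uses a counting result of Kaibel and Weltge [8]. Classifying lifted points by the faces of the cones follows [13], [14], and examining a semialgebraic lift at a generic point follows [15]. The new step is a perturbation that moves the turbining and pumping targets separately. It produces the whole unique disjointness pattern arbitrarily close to one generic dispatch.

Section II states the model, and Section III proves the bounds. Section IV applies them to the unit used in [4], and Section V concludes.

## II. MIP Model of the PSU-1UC

We use the mixed-integer program (MIP) of [4]. Let $x_t=1$ denote turbining and $x_t=0$ pumping, with $x_0=P_0=Q_0=0$ and $T\ge2$. A *commitment* is a vector $x\in\{0,1\}^T$ in which every switch to turbining (pumping) is kept for at least $T^p$ ($T^q$) periods or until the end. Let $N$ be the number of commitments and $K$ their largest number of switches. The problem is

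$$\min\ \sum_{t=1}^T(c^pP_t^2+c^qQ_t^2)+\ell(x,u,P,Q)\tag{1a}$$

over commitments $x$, with start-up indicators $u_t=x_t(1-x_{t-1})$. The unit constraints are

$$x_tP^{\min}\le P_t\le x_tP^{\max},\qquad -(1-x_t)Q^{\max}\le Q_t\le0,\tag{1b}$$

$$|P_t-P_{t-1}|\le V^px_{t-1}+\overline{V^p}(1-x_{t-1}),\tag{1c}$$

$$|Q_t-Q_{t-1}|\le V^qx_{t-1}+\overline{V^q}(1-x_{t-1}).\tag{1d}$$

The reservoir constraints are

$$U_{t+1}=U_t-\eta^pP_t-\eta^qQ_t,\qquad 0\le U_1,\dots,U_{T+1}\le\overline U.\tag{1e}$$

Here $P_t$ and $Q_t$ are the turbining and pumping powers. The linear function $\ell$ contains prices and switching costs. Total water is conserved, so the limits of the two reservoirs are merged into one usable capacity $\overline U$. As in [5], the balance includes the last period. The initial level may be free or fixed at $\overline U$.

Throughout, we assume $c^p,c^q,\eta^p,\eta^q>0$ and

$$0\le P^{\min}<P^*:=\min\{P^{\max},V^p,\overline{V^p}\},\qquad Q^*:=\min\{Q^{\max},V^q,\overline{V^q}\}>0.$$

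The convex hull is

$$H=\operatorname{conv}\Big\{(x,u,P,Q,U,z):\ (x,u,P,Q,U)\text{ feasible},\ z\ge\sum_t(c^pP_t^2+c^qQ_t^2)\Big\}.\tag2$$

An *SOC model of size $R$* expresses $H$ as an affine image of a set defined by linear equations and constraints

$$A_i(\xi)\in C_i,\qquad i=1,\dots,R.\tag3$$

Each $A_i$ is affine, and each $C_i$ is $\mathbb R_+$ or a second-order cone of any dimension. The coefficients and the number of variables are unrestricted.

A fixed commitment needs $O(T)$ inequalities and one cone. Scaling each of these systems by a weight and adding them, as in [5], [16], gives a model of size $O(TN)$.

## III. Lower Bounds for the Convex Hull Model

We first construct faces of $H$ near a reference dispatch. We then show that each constraint in (3) accounts for only a small share of these faces. Finally, we compare the resulting bound with enumeration.

### A. Faces Near a Reference Dispatch

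Fix $P^\circ\in(P^{\min},P^*)$ and $Q^\circ\in(-Q^*,0)$. The corresponding water releases are $\rho_1=\eta^pP^\circ>0$ and $\rho_0=\eta^qQ^\circ<0$.

A *test family* consists of a nonempty set $Z$ of commitments, a set $M\subseteq\{2,\dots,T\}$ of marked periods, and signs $\varepsilon_t\in\{\pm1\}$ for $t\in M$, with three properties.

(a) For every $x\in Z$, the sum $\sum_{s\le t}\rho_{x_s}$ lies in $(0,\overline U)$ for $1\le t<T$ and equals $\overline U$ for $t=T$.

(b) $\sigma_t(x):=\varepsilon_t(x_t-x_{t-1})\in\{0,1\}$ for all $x\in Z$ and $t\in M$.

(c) The sets $\sigma(x)=\{t\in M:\sigma_t(x)=1\}$, $x\in Z$, are distinct.

Thus each member takes the reservoir from full to empty, and each marked period admits switches in one direction only. By (a), all members have the same number $n$ of turbining periods.

For any schedule, define the release deviations

$$\delta_s=\eta^pP_s+\eta^qQ_s-\rho_{x_s}.$$

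Let $\Omega$ be a small open ball about $0$ in the hyperplane $L=\{\delta:\sum_s\delta_s=0\}$. For $x\in Z$ and $\delta\in\Omega$, the schedule with $U_1=\overline U$ and deviations $\delta$ is feasible. Indeed, $P_s\in[0,P^*]$ and $Q_s\in[-Q^*,0]$ imply the ramp limits, and (a) gives the reservoir limits. Let $h(x,\delta)\in H$ be this schedule, with $z$ equal to its quadratic cost.

Given $S\subseteq M$, call $x\in Z$ *tight* if $|\sigma(x)\cap S|=1$.

**Proposition 1:** Let $\emptyset\ne S\subseteq M$ and $b\in\Omega$, and let $x^*\in Z$ satisfy $\sigma(x^*)\cap S=\emptyset$. There are linear maps $D_x:\mathbb R^S\to L$, one for each tight $x$, such that:

i) $D_xy$ does not depend on $y_t$ if $x$ agrees with $x^*$ in periods $t-1$ and $t$;

ii) for every sufficiently small $y$ with positive entries, some face of $H$ contains $h(x,b+D_xy)$ for all tight $x$ but does not contain $h(x^*,b)$.

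**Proof:** We construct an inequality and verify its **validity** and **tightness**.

Let $F$ be the face of $H$ on which $U_1=\overline U$, $U_{T+1}=0$ and, for each $t\in M$,

$$u_t=0\ \text{ if }\varepsilon_t=-1,\qquad u_t+x_{t-1}-x_t=0\ \text{ if }\varepsilon_t=1.$$

It is the convex hull of the feasible points it contains. All of them have $\sigma_t(x)\in\{0,1\}$, although $x$ need not belong to $Z$.

Put $\kappa_1=(\eta^p)^2/c^p$, $\kappa_0=(\eta^q)^2/c^q$ and $\kappa=n\kappa_1+(T-n)\kappa_0$. With unit vectors $e_t$, define

$$w=\sum_{t\in S}\varepsilon_ty_t(e_t-e_{t-1}),\qquad g_s(x)=b_s+w_s(x_s-x^*_s).$$

Since $b\in L$ and $x^*$ has no switch in $S$,

$$\sum_sg_s(x)=Y(x):=\sum_{t\in S}y_t\sigma_t(x).$$

Let $\mu=\min_ty_t^2$ and $j(x)=\sum_{t\in S}\sigma_t(x)$. Consider

$$\Phi=\sum_{s=1}^T\frac{(\delta_s-g_s(x))^2}{\kappa_{x_s}}-\frac1\kappa\sum_{t\in S}y_t^2\sigma_t(x)+\frac\mu\kappa\big(1-j(x)\big).\tag4$$

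The target $g_s(x)$ depends on $x$ only through $x_s$. On feasible schedules, the $s$th summand of the first sum therefore equals $c^pP_s^2+c^qQ_s^2$ plus an affine function of $(x_s,P_s,Q_s)$. Replacing the total quadratic cost by $z$ gives an affine function $\widehat\Phi$. It satisfies $\widehat\Phi\ge\Phi$ at feasible points, with equality at every $h(x,\delta)$.

***Validity:*** Take a feasible point of $F$ with $n'$ turbining periods. Then $\sum_s\delta_s=(n-n')(\rho_1-\rho_0)$. By Cauchy–Schwarz, the first sum in (4) is at least

$$\frac{\big((n-n')(\rho_1-\rho_0)-Y(x)\big)^2}{n'\kappa_1+(T-n')\kappa_0}.\tag5$$

If $n'\ne n$, this stays above a positive constant as $y\to0$, while the other terms in (4) tend to zero. Hence $\Phi>0$ for small $y$.

If $n'=n$, then (5) equals $Y(x)^2/\kappa$. Since $y_ty_{t'}\ge\mu$, we obtain, with $j=j(x)$,

$$\kappa\Phi\ge\mu j(j-1)+\mu(1-j)=\mu(j-1)^2\ge0.$$

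Thus $\widehat\Phi=0$ defines a face of $F$, and hence of $H$.

***Tightness:*** For tight $x$, set

$$(D_xy)_s=w_s(x_s-x_s^*)-Y(x)\,\kappa_{x_s}/\kappa.\tag6$$

This vector is linear in $y$ and lies in $L$. At $\delta=b+D_xy$, the first sum in (4) equals $Y(x)^2/\kappa$, so $\Phi=0$. At $h(x^*,b)$, we have $\Phi=\mu/\kappa>0$. This proves ii).

The variable $y_t$ enters (6) only through $w_{t-1}$, $w_t$ and $y_t\sigma_t(x)$. All three contributions vanish if $x$ agrees with $x^*$ in periods $t-1$ and $t$. This proves i).

(Q.E.D.)

### B. Size of an SOC Model

We use two known facts.

*Generic analyticity* [17]. Given finitely many semialgebraic functions and subsets of an open ball, there is a smaller open ball on which the functions are analytic and membership in each subset is constant.

*Unique disjointness* [8, proof of Theorem 1]. Let $\mathcal U,\mathcal V$ be families of subsets of $M$ such that $|I\cap J|\ne1$ for all $I\in\mathcal U$ and $J\in\mathcal V$. Then at most $2^{|M|}$ pairs in $\mathcal U\times\mathcal V$ are disjoint.

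**Proposition 2:** For every test family, every SOC model of $H$ has size

$$R\ge\frac1{5T}\sum_{x\in Z}2^{-|\sigma(x)|}.\tag7$$

**Proof:** We extract a small family of subsets of $Z$ from the model, prove a covering property, and count.

***Construction:*** Let $\xi(x,\delta)$ be the feasible point of least norm that maps to $h(x,\delta)$. It exists and is unique because the fiber is nonempty, closed and convex. It is semialgebraic in $\delta$ by the Tarski–Seidenberg theorem.

Generic analyticity gives an open ball $\Omega'\subseteq\Omega$, with center $b$, on which every map $\delta\mapsto A_i(\xi(x,\delta))$ is analytic and has a constant *type*:

- *zero*, if its value is $0$;
- *interior*, if its value lies in the interior of $C_i$;
- *boundary*, if its value is a nonzero boundary point of $C_i$.

For the boundary type, let $\theta_{i,x}(\delta)$ be the unit vector in the direction of the value. It is analytic on $\Omega'$. For each $i$, give every $x$ of boundary type a $T$-bit label, so that two labels coincide exactly when the vectors $\theta_{i,x}(b)$ do. This is possible because $|Z|\le2^T$.

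Let $\mathcal A$ consist of $Z$ and, for each $i$, the following sets:

1) the set $E_i$ of commitments of nonzero type;

2) the set of commitments of interior type;

3) for each bit position and bit value, the set of commitments of boundary type whose label has that bit;

4) the sets $\{x\in E_i:x_{t-1}=x_t=e\}$, for $2\le t\le T$ and $e\in\{0,1\}$.

Since $H$ is not an affine space, $R\ge1$. Hence $|\mathcal A|\le1+4TR\le5TR$.

***Covering:*** We claim that whenever $S\subseteq M$, $x^*\in Z$ and $\sigma(x^*)\cap S=\emptyset$, some member of $\mathcal A$ contains $x^*$ and no tight commitment.

Suppose instead that

$$\text{every member of }\mathcal A\text{ containing }x^*\text{ contains a tight commitment.}\tag8$$

As $Z\in\mathcal A$, tight commitments exist and $S\neq\emptyset$. Let $y$ range over an open cube about $0$, small enough that all points $b+D_xy$ lie in $\Omega'$. Put $\xi^*=\xi(x^*,b)$, and let $\bar\xi(y)$ be the average of $\xi(x,b+D_xy)$ over tight $x$. We show that, for each $i$ and almost every $y$,

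$$A_i(\bar\xi(y))-\gamma A_i(\xi^*)\in C_i\quad\text{for all sufficiently small }\gamma>0.\tag9$$

This is immediate if $x^*$ has zero type. Otherwise, (8) and the set in 1) show that the set $\mathcal T$ of tight commitments in $E_i$ is nonempty. If one of them has interior type, then $A_i(\bar\xi(y))$ is interior and (9) holds.

It remains to treat the case in which all members of $\mathcal T$ have boundary type. By (8) and the set in 2), so does $x^*$. Consider the analytic maps

$$y\mapsto\theta_{i,x}(b+D_xy),\qquad x\in\mathcal T.$$

There are two possible cases.

i) *Two of the maps differ.* They then differ at almost every $y$. The sum of nonzero points on different boundary rays of a second-order cone is interior. Thus $A_i(\bar\xi(y))$ is interior for almost every $y$, and (9) holds.

ii) *All the maps equal one map $\theta(y)$.* For each $t\in S$, we have $x^*_{t-1}=x^*_t$. By (8) and the sets in 4), some $x\in\mathcal T$ agrees with $x^*$ in these two periods. Proposition 1 i) then shows that $\theta$ does not depend on $y_t$. Hence $\theta$ is constant, and all members of $\mathcal T$ have the same label. By (8) and the sets in 3), this is also the label of $x^*$. Therefore $A_i(\bar\xi(y))$ and $A_i(\xi^*)$ are nonzero points of the same ray, and (9) holds.

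Now choose a small positive $y$ for which (9) holds for all $i$ and Proposition 1 ii) applies. For small $\gamma$, the point $\xi'=(\bar\xi(y)-\gamma\xi^*)/(1-\gamma)$ satisfies (3) and the equations of the model. Moreover,

$$\bar\xi(y)=\gamma\xi^*+(1-\gamma)\xi'.$$

The image of $\bar\xi(y)$ lies in the face given by Proposition 1. That face must therefore contain the image $h(x^*,b)$ of $\xi^*$. This contradiction proves the claim.

***Counting:*** There are $\sum_{x\in Z}2^{|M|-|\sigma(x)|}$ pairs $(x,S)$ with $\sigma(x)\cap S=\emptyset$. Assign each pair to a member of $\mathcal A$ supplied by the claim. For $A\in\mathcal A$, apply unique disjointness to $\{\sigma(x):x\in A\}$ and the family of sets $S$ for which $A$ has no tight member. By (c), at most $2^{|M|}$ pairs are assigned to $A$. Hence $5TR\ge|\mathcal A|\ge\sum_{x\in Z}2^{-|\sigma(x)|}$.

(Q.E.D.)

### C. Comparison with Enumeration

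**Proposition 3:** For every horizon and all unit data satisfying the assumptions of Section II, there is a capacity $\overline U$ for which the smallest SOC model has size $R$ with

$$\frac{N}{5\cdot4^KT^4}\le R=O(TN).\tag{10}$$

In particular, let $T^p=T^q=\tau$, with these capacities.

i) If $T=K\tau$ and $K$ is fixed, then $R=\Omega(T^{K-4})$ and $R=O(T^{K+1})$.

ii) If $\tau\to\infty$ and $T/\tau\to\infty$, then $R=N^{1+o(1)}$.

**Proof:** In each commitment, replace an initial and a final pumping run, if present, by turbining. The result is a commitment with $x_1=x_T=1$, and this map is at most $T^2$-to-one. Hence, for some $n$, the set $Z_0$ of commitments with $x_1=x_T=1$ and $n$ turbining periods has at least $N/T^3$ members.

Choose $Q^\circ$ so that $T|\rho_0|<\rho_1$, and put $\overline U=n\rho_1+(T-n)\rho_0$. Every nonempty prefix and suffix of a member of $Z_0$ contains a turbining period, so its net release is positive. This gives (a).

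Let $M=\{2,\dots,T\}$, choose independent uniform signs, and let $Z$ be the set of members of $Z_0$ that satisfy (b). Property (c) holds because $x_1=1$. A commitment with $k\le K$ switches in $M$ belongs to $Z$ with probability $2^{-k}$, and then contributes $2^{-k}$ to the sum in (7). For some choice of signs, that sum is thus at least $4^{-K}N/T^3$. This proves the lower bound, and the upper bound is from Section II.

For i), we have $\binom{\tau+K-1}{K}\le N\le(T+1)^K$. For ii), placing one switch in the first half of each block of $2\tau$ periods gives $N\ge\tau^{\lfloor T/(2\tau)\rfloor}$. Since $K=\lceil T/\tau\rceil$, both $K$ and $\log T$ are $o(\log N)$.

(Q.E.D.)

Next, we turn to piecewise-linear costs. A *cost-independent model* consists of a polytope with $R_0$ inequalities, an affine map to $(x,u,P,Q,U)$, and $R_1$ cost terms

$$\zeta f^p(p/\zeta)\qquad\text{or}\qquad\zeta f^q(q/\zeta).$$

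In each term, $\zeta\ge0$ and $p$ or $q$ are affine functions on the polytope, with $\zeta P^{\min}\le p\le\zeta P^{\max}$ or $-\zeta Q^{\max}\le q\le0$. A term is zero when $\zeta=0$. The polytope and the affine functions do not depend on $f^p,f^q$.

The model is *exact* for $(f^p,f^q)$ if requiring $z$ to be at least the sum of the terms yields the hull (2) for the cost $\sum_t[x_tf^p(P_t)+(1-x_t)f^q(Q_t)]$.

**Proposition 4:** If a cost-independent model is exact for all convex piecewise-linear $f^p$ and $f^q$, then $R=R_0+R_1+1$ satisfies the lower bounds of Propositions 2 and 3.

**Proof:** For continuous convex costs, the true hull and the projected model are epigraphs of two functions on the convex hull of the feasible schedules. The minima defining these functions are attained by compactness.

Changing $f^p$ and $f^q$ uniformly by at most $\epsilon$ changes the first function by at most $T\epsilon$. It changes the second by $O(\epsilon)$, because all $\zeta$ are bounded. The quadratics $c^pP^2$ and $c^qQ^2$ are uniform limits of convex piecewise-linear functions on the power ranges. The model is therefore exact for them as well.

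Each cost term is now represented by one rotated second-order cone, such as $c^pp^2\le\zeta\phi$ with $\zeta,\phi\ge0$. Adding the inequality $z\ge\sum\phi$ gives an SOC model of size $R_0+R_1+1$.

(Q.E.D.)

Finally, the splitting method of Horowitz and Sahni [18] shows that solving the problem can be much cheaper than writing down its hull.

**Proposition 5:** If $V^p,\overline{V^p}\ge P^{\max}$ and $V^q,\overline{V^q}\ge Q^{\max}$, then (1) can be solved with $\sqrt N\,T^{O(1)}$ arithmetic operations, comparisons and square roots.

**Proof:** Let $m=\lfloor T/2\rfloor$, and let $N_m$ count the commitments of horizon $m$. Replacing the last turbining run, if any, by pumping is at most $T^2$-to-one. The result can be followed by any commitment, so $N_m^2\le T^2N$. A second half becomes a commitment of horizon $T-m$ when its initial turbining run, if any, is replaced by pumping. There are thus at most $2(T+1)N_m$ second halves.

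Fix $x_m$ and the time of the last switch up to $m$, which gives $O(T)$ cases. In each case, the halves interact only through $U_{m+1}$.

The minimum cost of one half is a convex piecewise-quadratic function of $U_{m+1}$. Each period performs an infimal convolution with a quadratic on an interval, followed by a restriction to $[0,\overline U]$. This adds $O(1)$ vertices to the polygonal graph of the subdifferential. The function therefore has $O(T)$ pieces and is computable in $T^{O(1)}$ operations.

The lower envelope of $k$ parabolic arcs can be computed in $O(k\log^2k)$ operations [19]. Compute the envelopes of the first halves and of the second halves, and minimize their sum piece by piece. Since $\log_2N\le T$, the bound follows.

(Q.E.D.)

**Discussions:**

i) *Relation to [4]:* Model (13) of [4], with one cost row per linear piece, is cost-independent and has $R_0+R_1=O(T^3)$. By Proposition 4, it cannot be exact for all units and all convex piecewise-linear costs in both modes. Neither can any polynomial-size repair of that form. The argument does not bound the number of pieces needed and does not address linear costs.

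ii) *Scope:* The proof uses strict convexity in both modes and keeps $P$ and $Q$ as separate coordinates, as in [4], [5]. It does not cover approximate models or semidefinite blocks of order three or more.

iii) *Remaining gap:* For fixed minimum run times, $4^K$ is exponential in $T$. Section IV shows that the size is then exponential, but we do not determine the optimal base.

## IV. Case Study

### A. Data Description

We take the Siahbishe data used in [4]. The turbining range is $[40,130]$ MW, $Q^{\max}=130$ MW, $T^p=T^q=6$ h, and $\eta^p=\eta^q=0.75$. The ramp limits are 50 MW/h, and we use the same value at start-up. We choose a usable capacity equivalent to 500 MWh of generation. The coefficients $c^p,c^q>0$ are arbitrary. None of these data depends on $T$.

### B. Size of an Exact Model

Let $T=24+13B$, $P^\circ=500/11$ MW and $Q^\circ=-6P^\circ/7$. Each commitment in $Z$ begins with 10 turbining hours. It ends with 7 pumping hours followed by 7 turbining hours. In between are $B$ blocks, each of either form:

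- 7 pumping hours, then 6 turbining hours;
- 6 pumping hours, 6 turbining hours, then 1 pumping hour.

All runs last at least 6 hours. In units of $\eta^pP^\circ$, the level first falls from 11 to 1. Each block keeps it in $[1/7,7]$ and returns it to 1. The last 14 hours raise it to 7 and then empty the reservoir. Hence (a) holds.

Mark the seventh hour of every block, with sign $+1$. Only the second form switches there, so (b) and (c) hold. Proposition 2 gives

$$R\ge\frac{(3/2)^B}{5T}.$$

TABLE I. Lower bounds on the size of an exact SOC model

| $T$ (h) | 726 | 2169 | 4379 | 8760 |
|---|---|---|---|---|
| $B$ | 54 | 165 | 335 | 672 |
| $R$ exceeds | $10^{5}$ | $10^{25}$ | $10^{54}$ | $10^{113}$ |

For comparison, [4] reports 946,066 constraints for its LP at $T=8760$. The bounds in Table I hold however small the two positive quadratic coefficients are.

## V. Conclusion

For a PSU with strictly convex quadratic costs in both modes, enumeration gives an SOC convex hull model whose worst-case size is optimal up to a factor $O(4^KT^5)$. The same lower bound applies to cost-independent LP models that are exact for all convex piecewise-linear costs. Splitting the horizon reduces the solution time to about $\sqrt N$ when ramp limits do not bind, but it gives no comparable reduction in model size when runs are long and numerous. The optimal exponential base for fixed minimum run times and the size of semidefinite models remain open.
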